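# Strong duality for nearly convex optimization problems by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boţ, Kassay and Wanka on strong Lagrange, Fenchel and Fenchel-Lagrange duality for finite-dimensional problems with cone constraints and nearly convex data in the sense of Green, Gustin and Aleman. One hyperplane yields optimal solutions of all three duals, and the only result quoted in the proof is the separation theorem for convex sets. Their two constraint qualifications are retained. They also require both the epigraph of the objective function and the feasible set to have nonempty relative interior. We show that either of these two requirements suffices.

**Key Words.** Nearly convex set, separation, Fenchel-Lagrange dual, strong duality.

## 1. Introduction

In Ref. 1 Boţ, Kassay and Wanka studied a cone-constrained problem (P) together with its Lagrange dual $(D_L)$, its Fenchel dual $(D_F)$ and the Fenchel-Lagrange dual $(D_{FL})$ of Wanka and Boţ (Ref. 2). The data are assumed to be nearly convex, a notion due to Green and Gustin (Ref. 3) for sets and to Aleman (Ref. 4) for functions. The main result, Theorem 3.3 of Ref. 1, uses two constraint qualifications and two conditions on relative interiors. It states that the four optimal values agree and that the duals are solvable when this value is finite.

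The original proof establishes $v(D_F)=v(D_{FL})$ and $v(P)=v(D_F)$ by two different separation arguments and then combines the multipliers. It depends on a theorem of the alternative, on three results of Frenk and Kassay, and on several structural properties of nearly convex sets.

Boţ, Grad and Wanka later extended Fenchel's theorem to nearly convex functions (Refs. 5, 6). Boţ, Kassay and Wanka (Ref. 7) obtained Lagrange and Fenchel-Lagrange duality for *almost convex* data, whose epigraphs lie between a convex set and its closure. Huy, Nam and Yen (Ref. 8) simplified and extended that work by means of a calculus of relative interiors, and Thieu and Yen (Ref. 9) study almost convex problems through associated convex ones. (In Refs. 8 and 9 almost convex sets are called nearly convex.) To reach the theorem of Ref. 1 through almost convexity, one must first show that the data are almost convex and satisfy the relevant qualification conditions, and then invoke this theory.

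The purpose of this paper is to prove the theorem directly. We form one set from the objective function and one from the constraint function, and separate them once. The separating inequality is already the statement of strong Fenchel-Lagrange duality, and the other two duals follow by weak duality. Each set involves only one of the functions, so their near convexity constants need not be related. Moreover, only one of the sets needs an interior point.

The ingredients are classical. Separating an epigraph from a hypograph is the usual proof of Fenchel's theorem, and excluding a vertical hyperplane by a Slater point is the usual proof of the multiplier rule (Ref. 10, Sections 31 and 28). The two facts on nearly convex sets behind Lemma 3.1 are also known (Ref. 4, and Ref. 1, Lemmas 3.1(i) and 3.6), and we reprove them in a few lines. Our contribution is the choice of the two sets, the resulting shorter proof, and the weaker hypotheses.

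Section 2 introduces the four problems. Subsections 3.1 and 3.2 contain the proof of the main theorem. Subsection 3.3, on which that proof does not depend, gives two further consequences of the argument and some examples.

## 2. The primal problem and its three conjugate duals

**2.1. Problem formulation.** Let $X\subseteq\mathbb R^n$ be nonempty and let $C\subseteq\mathbb R^k$ be a nonempty closed convex cone. Put $C^*:=\{q\in\mathbb R^k: q^Tc\ge0,\ \forall c\in C\}$, and write $y\le_C z$ for $z-y\in C$. Let $g:\mathbb R^n\to\mathbb R^k$ and $f:\mathbb R^n\to\overline{\mathbb R}$ be given, with

$$X\subseteq \operatorname{dom}(f)\subseteq \operatorname{aff}(X),$$

where $\operatorname{dom}(f):=\{x: f(x)<+\infty\}$. Ref. 1 treats the case $\operatorname{dom}(f)=X$. The extra freedom is used only in Corollary 3.1. The primal problem is

$$(P)\qquad \inf_{x\in G}f(x),\qquad G:=\{x\in X: g(x)\le_C0\}.$$

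We assume that $G\ne\emptyset$, so that its optimal value satisfies $v(P)<+\infty$. We use the epigraphs

$$\operatorname{epi}(f):=\{(y,r)\in\mathbb R^n\times\mathbb R: f(y)\le r\},$$

$$\operatorname{epi}_C(g;X):=\{(x,w)\in X\times\mathbb R^k: g(x)\le_C w\},$$

and the conjugate function

$$f^*(p):=\sup_{y\in\mathbb R^n}\{p^Ty-f(y)\}=\sup_{(y,r)\in \operatorname{epi}(f)}\{p^Ty-r\}.$$

**2.2. The dual problems.** The problems $(D_L)$, $(D_F)$ and $(D_{FL})$ consist in maximizing, over $p\in\mathbb R^n$ and $q\in C^*$, the respective functions

$$\begin{aligned}
d_L(q)&:=\inf_{x\in X}[f(x)+q^Tg(x)],\\
d_F(p)&:=-f^*(p)+\inf_{x\in G}p^Tx,\\
d_{FL}(p,q)&:=-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)].
\end{aligned}$$

None of the summands equals $+\infty$, so the sums are well defined. We have $-f^*(p)+p^Tx\le f(x)$ on $X$ and $q^Tg(x)\le0$ on $G$. These two inequalities give the weak duality relations of Ref. 2:

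$$d_{FL}(p,q)\le d_L(q)\le v(P),\qquad d_{FL}(p,q)\le d_F(p)\le v(P). \tag{1}$$

## 3. Strong duality for nearly convex problems

**3.1. Nearly convex sets and their separation.** We use the following terminology.

**Definition 3.1.** A set $S\subseteq\mathbb R^m$ is *nearly convex* if, for some constant $\alpha\in(0,1)$, we have $\alpha u+(1-\alpha)z\in S$ whenever $u,z\in S$. The function $f$ is nearly convex if $\operatorname{epi}(f)$ is nearly convex. The function $g$ is nearly convex on $X$ with respect to $C$ if $\operatorname{epi}_C(g;X)$ is nearly convex.

For $\operatorname{dom}(f)=X$ these are the notions of Ref. 1. Induction on $j$, with $z$ fixed, shows that a nearly convex set $S$ with constant $\alpha$ satisfies

$$\alpha^ju+(1-\alpha^j)z\in S,\qquad \forall u,z\in S,\ j\ge1. \tag{2}$$

We quote the classical separation theorem (Ref. 10, Theorem 11.3). *If $K_1,K_2\subseteq\mathbb R^m$ are nonempty convex sets with disjoint relative interiors, then there is a linear function $\ell$, not constant on $K_1\cup K_2$, such that $\ell(u)\ge\ell(v)$ for all $u\in K_1$, $v\in K_2$.*

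**Lemma 3.1.** Let $A$ and $B$ be disjoint nonempty nearly convex subsets of an affine subspace $E\subseteq\mathbb R^m$, and suppose that one of them has nonempty interior in $E$. Then there is a linear function $\ell$, not constant on $E$, such that $\ell(u)\ge\ell(v)$ for all $u\in \operatorname{cl}(A)$, $v\in \operatorname{cl}(B)$.

**Proof.** Open sets and interiors are understood relative to $E$. By symmetry we may assume that $\operatorname{int}(A)\ne\emptyset$. Let $\alpha$ be a constant for $A$.

The set $\operatorname{cl}(A)$ is convex. Otherwise, being closed, it would meet some segment $[u,z]$, $u\neq z$, exactly in the endpoints, whereas $\alpha u+(1-\alpha)z\in \operatorname{cl}(A)$ by continuity. Likewise $\operatorname{cl}(B)$ is convex.

Next let $w\in \operatorname{int}(\operatorname{cl}(A))$. For $t=\alpha^j$ with $j$ large, the open set

$$\Big\{\frac{w-tu}{1-t}: u\in \operatorname{int}(A)\Big\}$$

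meets $\operatorname{cl}(A)$, because $(w-tu)/(1-t)\to w$ for fixed $u$ as $t\to0$. Being open, it also meets $A$. Hence $w=tu+(1-t)z$ with $u,z\in A$, and (2) gives $w\in A$.

Thus the nonempty open set $\operatorname{int}(\operatorname{cl}(A))=\operatorname{ri}(\operatorname{cl}(A))$ misses $B$, and therefore misses $\operatorname{cl}(B)$. The separation theorem applies to $\operatorname{cl}(A)$ and $\operatorname{cl}(B)$. □

**3.2. Strong duality for the three dual problems.** The constraint qualifications, numbered (13) and (14) in Ref. 1, are

$$g(X)\subseteq y_0+\operatorname{aff}(C)\quad\text{for some } y_0\in \operatorname{aff}(g(X)), \tag{3}$$

$$0\in g(X)+\operatorname{ri}(C). \tag{4}$$

The following statement contains Theorems 3.2 and 3.3 of Ref. 1, where $\operatorname{ri}(G)\ne\emptyset$ is assumed in addition.

**Theorem 3.1.** Let $f$ be nearly convex and let $g$ be nearly convex on $X$ with respect to $C$, possibly with different constants. Assume (3), (4) and $\operatorname{ri}(\operatorname{epi}(f))\ne\emptyset$. Then

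$$v(P)=v(D_L)=v(D_F)=v(D_{FL}).$$

If $v(P)>-\infty$, each of the three dual problems has an optimal solution.

**Proof.** Put $a:=v(P)$. By (1), we may assume that $a$ is finite, and it suffices to find $p\in\mathbb R^n$ and $q\in C^*$ with $d_{FL}(p,q)\ge a$.

Let $L:=\operatorname{aff}(C)$, which is a linear subspace. By (4) there is $x_0\in X$ such that $g(x_0)+C$ is a neighbourhood of $0$ in $L$. In particular $g(x_0)\in L$, so (3) gives $g(X)\subseteq L$. In the space $E:=\operatorname{aff}(X)\times L\times\mathbb R$ consider

$$A:=\{(y,z,r): (y,r)\in \operatorname{epi}(f),\ z\in -C\},$$

$$B:=\{(x,w,s): (x,w)\in \operatorname{epi}_C(g;X),\ s<a\}.$$

Each set is the product of a nonempty nearly convex set and a nonempty convex set, hence is nearly convex. They are disjoint, since a common point $(x,z,r)$ would satisfy $x\in X$, $g(x)\le_C z\le_C0$ and $f(x)\le r<a$, contrary to the definition of $a$. Finally, $A$ has nonempty interior in $E$, because $\operatorname{ri}(\operatorname{epi}(f))$ is nonempty and open in $\operatorname{aff}(\operatorname{epi}(f))=\operatorname{aff}(X)\times\mathbb R$, and $\operatorname{ri}(C)$ is nonempty and open in $L$.

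Write the function supplied by Lemma 3.1 as $\ell(y,z,r)=\lambda r-p^Ty-q^Tz$. Comparing its values at $(y,0,r)\in A$ and $(x,g(x)+c,a)\in \operatorname{cl}(B)$, we get

$$\lambda r-p^Ty+p^Tx+q^T(g(x)+c)\ge\lambda a,\qquad \forall (y,r)\in \operatorname{epi}(f),\ x\in X,\ c\in C. \tag{5}$$

Letting $r\to+\infty$ gives $\lambda\ge0$, and scaling $c$ gives $q\in C^*$.

Suppose that $\lambda=0$. With $x=y=x_0$, relation (5) says that $q^T(\cdot)$ is nonnegative on $g(x_0)+C$, a neighbourhood of $0$ in $L$. So it vanishes on $L$. Then (5) gives $p^Tx\ge p^Ty$ for all $x,y\in X$, so $p^T(\cdot)$ is constant on $\operatorname{aff}(X)$. This makes $\ell$ constant on $E$, a contradiction.

We may therefore normalize $\lambda=1$. Setting $c=0$ in (5) and taking the infimum over $(y,r)\in\operatorname{epi}(f)$ and $x\in X$, we obtain

$$-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)]\ge a.$$

By (1), $d_{FL}(p,q)=d_L(q)=d_F(p)=a$. Thus $(p,q)$, $q$ and $p$ solve $(D_{FL})$, $(D_L)$ and $(D_F)$, respectively. □

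**3.3. Further consequences.** The assumption on $\operatorname{ri}(\operatorname{epi}(f))$ served only to give $A$ an interior point. The other interiority assumption of Ref. 1 does the same for $B$.

**Theorem 3.2.** Theorem 3.1 remains true if $\operatorname{ri}(\operatorname{epi}(f))\ne\emptyset$ is replaced by $\operatorname{ri}(G)\ne\emptyset$.

**Proof.** We keep the notation above and show that $B$ has nonempty interior in $E$. Let $\gamma$ be a constant for $\operatorname{epi}_C(g;X)$. For $x\in X$ and $t=\gamma^j$, relation (2) shows that $x_t:=tx+(1-t)x_0$ belongs to $X$ and that

$$g(x_t)\le_C tg(x)+(1-t)g(x_0).$$

The right-hand side lies in $L$ and tends to $g(x_0)\in-\operatorname{ri}(C)$. Hence $x_t\in G$ for large $j$. Since $x_0\in G$, we get $x=x_0+t^{-1}(x_t-x_0)\in \operatorname{aff}(G)$.

Thus $\operatorname{aff}(G)=\operatorname{aff}(X)$, and $\operatorname{ri}(G)\times \operatorname{ri}(C)\times(-\infty,a)$ is a nonempty open subset of $E$. It is contained in $B$, because $g(x)\le_C0\le_Cw$ for $x\in G$ and $w\in C$. The rest of the proof is unchanged. □

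We also recover Theorem 3.1 of Ref. 1, in which $f$ need not be nearly convex.

**Corollary 3.1.** If $g$ is nearly convex on $X$ with respect to $C$ and (3), (4) hold, then $v(D_F)=v(D_{FL})$.

**Proof.** Fix $p\in\mathbb R^n$ and consider the objective function equal to $p^Tx$ on $\operatorname{aff}(X)$ and to $+\infty$ elsewhere. Its epigraph is a closed half-space of $\operatorname{aff}(X)\times\mathbb R$, so Theorem 3.1 applies to it. Strong Lagrange duality gives

$$\inf_{x\in G}p^Tx=\sup_{q\in C^*}\inf_{x\in X}[p^Tx+q^Tg(x)].$$

Add $-f^*(p)$ to both sides and take the supremum over $p$. □

**Example 3.1.** Let $F:\mathbb R\to\mathbb R$ be additive and discontinuous (Ref. 11), so that its graph is dense in the plane. Take $X=\mathbb R$ and $C=[0,+\infty)$. In each case below, $f$ and $g$ are nearly convex with constant $1/2$, and (3), (4) hold.

(i) For $f(x)=x^2$ and $g=F$, Theorem 3.1 applies although $\operatorname{ri}(G)=\emptyset$.

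(ii) For $f=|F|$ and $g(x)=x$, Theorem 3.2 applies although $\operatorname{ri}(\operatorname{epi}(f))=\emptyset$.

(iii) For $f=F$ and $g=-F$, both relative interiors are empty. Here $v(P)=0$, while $f^*\equiv+\infty$ and so $v(D_F)=v(D_{FL})=-\infty$.

Hence both theorems are proper extensions of Theorem 3.3 of Ref. 1, and the two interiority assumptions cannot be dropped simultaneously.

## 4. Conclusions

For nearly convex data satisfying the constraint qualifications (3) and (4), strong duality for $(D_L)$, $(D_F)$ and $(D_{FL})$ follows from one separation of two disjoint nearly convex sets. It is enough that either $\operatorname{epi}(f)$ or $G$ has nonempty relative interior. The normal of the separating hyperplane solves all three duals whenever $v(P)$ is finite. No theorem of the alternative, reduction to a convex problem, or formula for relative interiors of sums, intersections or images is needed.
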